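# Budget-balanced ridesharing auctions that are also strategy-proof for the driver

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a ridesharing auction, a driver who shares in the profit can gain by hiding trips that they are able to make. We determine how much welfare it costs to remove this incentive. We work in the reserve-price model of Schwarzstein and Schouery, with downward closed families of trips of at most $k$ passengers, where the Weighted Minimum Surplus auction has surplus welfare ratio $H_k$. The driver receives the cost of the trip plus a fixed share of the surplus profit, and may report any downward closed subfamily of their trips. Among deterministic auctions that are strategy-proof for both the passengers and the driver, the best ratio is exactly $k$. Among randomized auctions, with welfare and the driver's income measured in expectation, it is $\Theta(\log k/\log\log k)$. For every $\gamma\ge1$, we also find the best randomized ratio, up to absolute constants, when the driver is allowed to gain a factor $\gamma$ in profit.

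## 1. Introduction

A ridesharing platform depends on reports from both sides of the market. Passengers say how much a ride is worth to them, and the driver says how much time and room they have. An auction turns these reports into a trip and a list of prices.

Schwarzstein and Schouery [1] designed auctions that serve several passengers, cover the driver's cost, and make truthful bidding optimal for the passengers. Each served passenger pays a fixed reserve price plus a surcharge. The reserve prices cover the cost. The sum of the surcharges, called the *surplus profit*, is divided between the driver and the platform. Suppose that the family of trips is downward closed and that a trip has at most $k$ passengers. Their Weighted Minimum Surplus (WMS) auction then obtains a $1/H_k$ fraction of the optimal surplus welfare, where $H_k=1+\frac12+\dots+\frac1k$. Their $\mathrm{VCG}_s$ auction obtains all of it.

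The family of trips, however, is computed from constraints posted by the driver, and both auctions can reward a driver who tightens them. This already happens in the example of [1, Section 3.2.1]. There, WMS serves two passengers with surcharges $8/3$ and $6$. If the driver declines trips with three passengers, the same two are served with surcharges $4$ and $5$, so the surplus profit rises from $26/3$ to $9$. Under $\mathrm{VCG}_s$, a driver who can serve everyone makes no surplus profit, while one who accepts a single passenger collects a second price.

In this paper, we ask how good the guarantees of [1] can be once strategy-proofness is extended to the driver.

### 1.1. Literature Review

Kleiner et al. [2] use a second-price auction in which a driver takes one passenger. The auctions of [1] remove that restriction.

The closest work on the seller's incentive is by Muto and Shirata [3]. They call a combinatorial auction *goods revenue monotone* if withholding goods never raises its revenue. They prove that this is incompatible with the combination of strategy-proofness, efficiency and voluntary participation. Rastegari et al. [4] prove related impossibilities for deterministic, weakly maximal mechanisms. These results exclude exact efficiency, whereas we determine the best approximation ratio.

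Approximation ratios are known for a different requirement, that revenue be monotone in the bids and in the set of bidders. Goel and Khani [5] study deterministic auctions of $k$ identical items. Goel et al. [6] give a randomized auction with ratio $3$ for that setting, and one with ratio $O(\log k)$ when all winners must belong to one group. Babaioff et al. [7] consider supply that arrives online, rather than being reported by a strategic seller.

We use several known ideas. Micali and Valiant [8] obtain logarithmic revenue guarantees by offering randomly scaled prices to the VCG winners, and show that deterministic mechanisms do much worse. Our extraction auction is a variant of their idea in which the expected revenue has an exactly prescribed value. Our randomized lower bound combines equal-revenue distributions, as in Goldberg et al. [9], with the principle from money burning [10] that identifying high values forces payments. The derivative formula in Lemma 2 is that of Margulis and Russo [11].

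### 1.2. Our contribution

The model is defined in Section 2. Families of trips are downward closed, $k\ge2$ is a public bound on the size of a trip, and the driver's gain is a fixed share of the surplus profit. We call an auction *driver-proof* if reporting a subfamily never increases the expected surplus profit.

First, we show that every deterministic, strategy-proof, driver-proof auction has surplus welfare ratio at least $k$. This holds even if the driver's only possible lie is to accept just one passenger. The single-passenger second-price auction attains the bound, so no deterministic multi-passenger auction with these properties is better in the worst case.

Second, we construct a randomized, strategy-proof, driver-proof auction with ratio $O(\log k/\log\log k)$, which is asymptotically smaller than $H_k$. When WMS serves at least two passengers, [1] guarantees it a surplus profit of $1/(kH_k)$ times the optimal surplus welfare. On the same instances, our auction earns a fraction $1/(8\ln k+6)$ in expectation.

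Third, we prove that the ratio $\Theta(\log k/\log\log k)$ is optimal when the driver may report any downward closed subfamily. More generally, if a lie may multiply the expected surplus profit by at most $\gamma\ge1$, then the best ratio is
$$\Theta\!\left(\frac{\lambda}{\ln(1+\lambda)}\right),\qquad \lambda=\frac{\ln k}{\gamma}.$$
Thus a constant ratio is possible exactly when $\gamma=\Omega(\log k)$. We have not optimized the constants, and the comparisons with WMS are asymptotic in $k$.

*Paper organization.* Section 2 describes the model. Section 3 presents the auctions and Section 4 the matching lower bounds. Section 5 treats several drivers, and Section 6 lists open questions.

## 2. Auction-based ridesharing with a strategic driver

Let $I$ be a finite set of passengers. Passenger $i$ has a private value $v_i$ and a reserve price $r_i$ that depends on no report. Their *surplus* is $s_i=v_i-r_i$, and we let passengers report surpluses directly. We assume $s_i\ge0$. Our auctions never serve a passenger of surplus zero, so a negative surplus can be replaced by zero.

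A *trip* is a set $A\subseteq I$ with $|A|\le k$ and $\sum_{i\in A}r_i\ge \mathit{cost}(A)$, where costs are public. A *family* is a nonempty set $\mathcal A$ of trips that is downward closed: every subset of a member is a member. We write
$$\mathrm{OPT}(\mathcal A,s)=\max_{A\in\mathcal A}\sum_{i\in A}s_i .$$
The driver privately knows the family $\mathcal A$ of trips that they can make, and may report any family $\mathcal B\subseteq\mathcal A$.

An *auction* receives a family and a vector of surpluses, and chooses a trip of that family and prices, possibly at random. Unserved passengers pay nothing. A served passenger pays $r_i+\pi_i$, where the *surcharge* satisfies $0\le\pi_i\le s_i$. Every auction is therefore budget-balanced. We set $\pi_i=0$ for unserved passengers, and denote the expected surplus profit by
$$R(\mathcal A,s)=\mathbb E\Big[\sum_i\pi_i\Big].$$
The driver is paid the cost of the trip plus a fixed positive share of $\sum_i\pi_i$, and so wishes to maximize $R$.

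We consider three properties.

- An auction is *strategy-proof* if a truthful report always maximizes a passenger's expected utility. It is *universally strategy-proof* if this holds for every outcome of its random choices.
- For $\gamma\ge1$, it is *$\gamma$-driver-proof* if $R(\mathcal B,s)\le\gamma R(\mathcal A,s)$ for all $s$ and all families $\mathcal B\subseteq\mathcal A$. For $\gamma=1$ we say *driver-proof*. Truthful reporting is then a dominant strategy for a risk-neutral driver.
- It has *surplus welfare ratio* at most $W\ge1$ if the expected total surplus of the served passengers is always at least $\mathrm{OPT}(\mathcal A,s)/W$.

We use the following standard characterization [12, 13].

**Theorem 1.** *For fixed $\mathcal A$, $i$ and $s_{-i}$, let $x_i(t)$ be the probability that $i$ is served after reporting $t$. An auction is strategy-proof if and only if every such $x_i$ is nondecreasing and the expected surcharge at $t$ is $\int_0^t\big(x_i(t)-x_i(z)\big)\,dz$.* ∎

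In a deterministic strategy-proof auction, each passenger thus has a *critical value* $c_i(\mathcal A,s_{-i})\in[0,\infty]$. The passenger is served above it and not below it, and it is their surcharge when they are served.

In a randomized strategy-proof auction, each passenger has the same service probability and expected surcharge as under a *random offer*. This offer draws $u$ uniformly from $(0,1]$ and serves $i$ if $x_i(s_i)\ge u$, with surcharge $\inf\{z:x_i(z)\ge u\}$.

## 3. Auctions

We start with a deterministic auction. We then describe two randomized auctions whose expected profits can be computed exactly. The profit of the first has a negative term that the driver could exploit, and the profit of the second cancels it.

Every auction in this section begins by discarding the passengers that belong to no reported trip. Among those who remain, the *leader* is the one with the largest surplus, with ties broken by index. We let $s_{(2)}$ be the second-largest remaining surplus and $h_i$ the largest remaining surplus of a passenger other than $i$. Both are zero if only one passenger remains.

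### 3.1. Second-price auction

This auction serves only the leader, provided that their surplus is positive, with surcharge $s_{(2)}$. It is strategy-proof by Theorem 1. Hiding trips cannot increase $s_{(2)}$, so it is driver-proof. A trip has at most $k$ passengers, so its ratio is at most $k$.

### 3.2. Sampling auction

Fix $\gamma\ge1$ and let
$$L=4\ln k+3,\qquad \theta_0=\frac{\gamma}{L+\gamma}.$$
Fix a total order of the subsets of $I$ in which smaller sets come first. Ties between trips are broken by this order, so a chosen optimal trip contains no passenger of surplus zero.

The *sampling auction* draws $\theta\in[\theta_0,1]$ with density $\gamma/(L\theta^2)$, which integrates to $1$. It places each passenger in a set $S$ independently with probability $\theta$, and runs $\mathrm{VCG}_s$ on $S$. That is, it serves a trip attaining
$$f(S)=\max\Big\{\sum_{i\in A}s_i: A\in\mathcal A,\ A\subseteq S\Big\},$$
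and a served passenger $i$ has surcharge $s_i-\big(f(S)-f(S\setminus\{i\})\big)$. Since $S$ does not depend on the bids, this auction is universally strategy-proof.

Let $F(\theta)$ be the expectation of $f(S)$ for a fixed $\theta$. It is a polynomial, and $F(1)=\mathrm{OPT}(\mathcal A,s)$. Intersecting an optimal trip with $S$ gives
$$F(\theta)\ge\theta F(1).\tag{1}$$

**Lemma 2.** *The sampling auction has expected surplus welfare at least $\frac{\gamma}{L}\ln\big(1+\frac L\gamma\big)F(1)$. Its expected surplus profit is exactly*
$$\frac\gamma L\left(\frac{F(\theta_0)}{\theta_0}-F(1)\right).$$

*Proof.* By (1), the expected surplus welfare is
$$\frac\gamma L\int_{\theta_0}^1\frac{F(\theta)}{\theta^2}\,d\theta\ \ge\ \frac\gamma L\,F(1)\ln\frac1{\theta_0}.$$

Now fix $\theta$. The expectation of $f(S)$ is linear in each passenger's inclusion probability, so the chain rule gives
$$F'(\theta)=\sum_i\mathbb E\big[f(S\cup\{i\})-f(S\setminus\{i\})\big].$$
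The $i$-th difference is independent of the event $i\in S$. Hence
$$\theta F'(\theta)=\mathbb E\sum_{i\in S}\big(f(S)-f(S\setminus\{i\})\big).$$
The terms of unserved passengers are zero, so the expected surplus profit for this $\theta$ is $F(\theta)-\theta F'(\theta)$. Finally, $(F-\theta F')/\theta^2$ is the derivative of $-F/\theta$, and integration over $[\theta_0,1]$ gives the formula. ∎

### 3.3. Extraction auction

To cancel the term $-F(1)$, we would like to collect a fixed fraction of the optimal surplus welfare. A passenger whose surplus far exceeds all others cannot be charged in this way, so we truncate. Let
$$\tilde s_i=\min\{s_i,\,k\,s_{(2)}\}=\min\{s_i,\,k\,h_i\}.$$
Only the leader's surplus can change. Define $\tilde F$ as $F$, with $\tilde s$ in place of $s$. Let $A^*$ be the optimal trip for $s$, with ties broken as above. Truncation does not change the profit formula of Lemma 2, as we show next.

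**Lemma 3.** *We have $\tilde F(1)=\sum_{i\in A^*}\tilde s_i$ and*
$$\frac{F(\theta_0)}{\theta_0}-F(1)=\frac{\tilde F(\theta_0)}{\theta_0}-\tilde F(1).$$

*Proof.* There is nothing to prove if $\tilde s=s$. Otherwise, the leader $j$ has $\Delta=s_j-\tilde s_j>0$. Every trip without $j$ has total surplus at most $kh_j=\tilde s_j$, so $j\in A^*$.

If $j\in S$, then under both vectors the maximum defining $f(S)$ is attained by a trip containing $j$. Truncation thus lowers it by $\Delta$. If $j\notin S$, the maximum is unchanged. Therefore $\tilde F(\theta)=F(\theta)-\theta\Delta$, and both claims follow. ∎

We will choose the expected surcharges first and derive the allocation from them.

**Lemma 4.** *Fix $\mathcal A$ and $K>0$. For each $i$, let $q_i(s)\ge0$ be nondecreasing in $s_i$ and zero at $s_i=0$, with*
$$\int_0^\infty \frac{q_i(t,s_{-i})}{t^2}\,dt\le K\quad\text{for all }s_{-i}.$$
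*Suppose that $\{i:q_i(s)>0\}\in\mathcal A$ for every $s$. Then there is a universally strategy-proof auction in which the expected surcharge of $i$ is $q_i(s)/K$.*

*Proof.* Omit $s_{-i}$ from the notation and define
$$y_i(a)=\int_0^\infty\frac{q_i(\min\{t,a\})}{t^2}\,dt .$$
This function is nondecreasing, is at most $K$, and vanishes wherever $q_i$ does. Draw a single $u$ uniformly from $(0,K]$, serve the passengers with $y_i(s_i)\ge u$, and use critical values as surcharges. The served set belongs to $\mathcal A$ by downward closure. For each $u$, the rule is monotone and hence strategy-proof.

For $0<z\le a$ we have
$$y_i(a)-y_i(z)=\int_z^\infty\frac{q_i(\min\{t,a\})}{t^2}\,dt-\frac{q_i(z)}z .$$
The integral $\int_0^a q_i(z)/z\,dz$ is at most $aK$, so it is finite. Exchanging the order of integration gives
$$\int_0^a\big(y_i(a)-y_i(z)\big)\,dz=\int_0^\infty\frac{\min\{t,a\}\,q_i(\min\{t,a\})}{t^2}\,dt-\int_0^a\frac{q_i(z)}z\,dz=q_i(a).$$
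Since $x_i=y_i/K$, Theorem 1 gives the claimed surcharge. ∎

In the next auction, each member of $A^*$ is charged in proportion to their truncated surplus. Members with very small surplus are exempt, and the leader makes up their part.

**Lemma 5.** *There is a universally strategy-proof auction, the* extraction auction, *whose expected surplus profit is exactly $\tilde F(1)/L$.*

*Proof.* Define
$$q_i(s)=\tilde s_i\cdot\mathbf 1\big[i\in A^*,\ ks_i\ge h_i\big]\;+\;\mathbf 1\big[i\text{ is the leader}\big]\sum_{j\in A^*:\ ks_j<s_i}s_j .\tag{2}$$
A member $j$ of $A^*$ other than the leader contributes $s_j=\tilde s_j$ exactly once, either to their own first term or to the leader's second term. If the leader is in $A^*$, their truncated surplus appears in their first term. So $\sum_iq_i(s)=\tilde F(1)$ by Lemma 3.

The sum in (2) has at most $k$ terms, each at most $\min\{s_i/k,\,h_i\}$. Therefore the second term of $q_i$ is at most $\tilde s_i$.

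Fix $i$ and $s_{-i}$, write $h=h_i$, and let $t=s_i$ vary. On an interval $J_0$ containing $0$, the trip $A^*$ is a fixed trip without $i$. On the remaining interval $J_1$, it is a fixed trip containing $i$. By (2), $q_i$ is nondecreasing on each interval.

If $q_i(t)>0$ for some $t\in J_0$, then $i$ is the leader at $t$ and $q_i(t)\le\min\{t,kh\}$. At any $t'\in J_1$, passenger $i$ is then still the leader, so $q_i(t')\ge\min\{t',kh\}\ge q_i(t)$. Hence $q_i$ is nondecreasing everywhere.

Since the leader may lie outside $A^*$, we split the charges into two parts. Let $b=\sup_{t\in J_0}q_i(t)$, which depends only on $s_{-i}$, and put
$$q_i^0=\min\{q_i,b\},\qquad q_i^1=\max\{q_i-b,0\}.$$
Both parts are nondecreasing and vanish at $0$, and their sum is $q_i$.

The part $q_i^1$ is positive only when $i\in A^*$. The part $q_i^0(t)$ equals the supremum of $q_i$ over $J_0\cap[0,t]$. It is thus at most $\min\{t,kh\}$, and is positive only when $i$ is the leader. So, for each part, the passengers with a positive charge form a trip of $\mathcal A$.

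If $h=0$, both parts vanish. Otherwise,
$$\int_0^\infty\frac{q_i^0(t)}{t^2}\,dt\le\int_h^\infty\frac{\min\{t,kh\}}{t^2}\,dt=\ln k+1=:K_0 .$$
Also, $q_i(t)$ is zero for $t<h/k$, at most $t$ for $t<h$, and always at most $2\min\{t,kh\}$. Thus
$$\int_0^\infty\frac{q_i^1(t)}{t^2}\,dt\le\ln k+2(\ln k+1)=:K_1 .$$

We have $K_0+K_1=L$. With probability $K_0/L$, run the auction of Lemma 4 for $q^0$ and $K_0$. Otherwise, run it for $q^1$ and $K_1$. The expected surcharge of $i$ is $q_i(s)/L$. ∎

### 3.4. Sample-or-Extract auction

The *Sample-or-Extract auction* $\mathrm{SE}_\gamma$ tosses a fair coin and runs either the sampling auction or the extraction auction.

**Theorem 6.** *For all $k\ge2$ and $\gamma\ge1$, the auction $\mathrm{SE}_\gamma$ is budget-balanced, universally strategy-proof and $\gamma$-driver-proof. With $L=4\ln k+3$, its surplus welfare ratio is at most*
$$\frac{2L/\gamma}{\ln(1+L/\gamma)},$$
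*and its expected surplus profit is at least $\mathrm{OPT}(\mathcal A,\tilde s)/(2L)$.*

*Proof.* Both components are budget-balanced and universally strategy-proof, and the welfare bound follows from Lemma 2.

Let $G(\mathcal A,s)=\tilde F(\theta_0)/\theta_0$. Lemmas 2, 3 and 5 give
$$2L\,R(\mathcal A,s)=\gamma\big(G(\mathcal A,s)-\tilde F(1)\big)+\tilde F(1).$$
Applying (1) to $\tilde s$ shows that $0\le\tilde F(1)\le G(\mathcal A,s)$. Hence
$$G(\mathcal A,s)\le 2L\,R(\mathcal A,s)\le\gamma\,G(\mathcal A,s),\tag{3}$$
which also proves the profit bound.

Let $\mathcal B\subseteq\mathcal A$. Every passenger kept under $\mathcal B$ is kept under $\mathcal A$. So $s_{(2)}$, and with it the truncated surplus of each such passenger, is at least as large under $\mathcal A$. For every sample $S$, each trip available under $\mathcal B$ is also available under $\mathcal A$. It follows that $G(\mathcal B,s)\le G(\mathcal A,s)$, and (3) gives $R(\mathcal B,s)\le\gamma R(\mathcal A,s)$. ∎

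The WMS auction chooses a trip maximizing $|A|\min_{i\in A}s_i$. If that trip has at least two passengers, its score is at most $ks_{(2)}$ and at least the leader's surplus. In this case $\tilde s=s$, which gives the profit comparison of Section 1.2.

Running $\mathrm{SE}_\gamma$ requires an optimal trip and, for each of its members, an optimal trip without that member. These are at most $k+1$ optimization problems, as for $\mathrm{VCG}_s$.

For $\gamma=1$, we have $R=G/(2L)$, which is also nondecreasing in the bids and in the set of bidders. Thus $\mathrm{SE}_1$ is revenue monotone in the sense of [6]. In the multi-group setting of that paper, it has ratio $O(\log k/\log\log k)$ in place of $O(\log k)$.

#### 3.4.1. Example

Let $k=2$ and $\gamma=1$, and take two passengers with surplus $1$.

If the driver accepts only one of them, then $F(\theta)=2\theta-\theta^2$. Sampling earns $(1-\theta_0)/L$ and extraction earns $1/L$. If the driver accepts both, then $F(\theta)=2\theta$. Sampling earns nothing and extraction earns $2/L$.

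The sampling auction alone would reward the lie. In the mixture, the truthful report earns $2/(2L)$ and the lie earns only $(2-\theta_0)/(2L)$.

## 4. Lower bounds on the Surplus Welfare Ratio

In this section, $I=\{1,\dots,k\}$ and the driver can make every trip. We denote this family by $\mathcal U_k$, and the family of trips with at most one passenger by $\mathcal U_1$.

For a concrete instance, take a star whose $k$ edges have unit cost and unit travel time, with loose time constraints. The driver starts and ends at the center, and passenger $i$ travels from the center to leaf $i$. With the round-trip reserve prices $r_i=2$, we have $\mathit{cost}(A)=\sum_{i\in A}r_i$. Surplus welfare and surplus profit then equal ordinary welfare and profit. The driver reports $\mathcal U_1$ by posting an early arrival deadline.

### 4.1. Lower bound for deterministic auctions

We first show that a bound on the driver's gain yields a bound on each critical value.

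**Lemma 7.** *Consider a deterministic, strategy-proof, $\gamma$-driver-proof auction with finite surplus welfare ratio $W$. If $\mathcal B\subseteq\mathcal U_k$ is a family containing $\{i\}$, then $c_i(\mathcal B,s_{-i})\le\gamma\,c_i(\mathcal U_k,s_{-i})$ for every $s_{-i}$.*

*Proof.* Under $\mathcal U_1$, some passenger $j$ is served whenever $s\ne0$. The welfare guarantee forbids serving $j$ at a surplus below $h_j/W$, so the surcharge of $j$ is at least $h_j/W\ge s_{(2)}/W$. With $\delta=1/(\gamma W)$, we obtain
$$R(\mathcal U_k,s)\ge\delta\,s_{(2)}\quad\text{for all }s.$$

We claim that, for $j\ne i$, the critical value of $j$ under $\mathcal U_k$ tends to infinity with $s_i$. Fix the surpluses of all passengers other than $i$ and $j$, and let $C$ be their sum. Let $\varphi(a)$ be the critical value of $j$ when $s_i=a$, and $\psi(b)$ that of $i$ when $s_j=b$. At the profile with $s_i=a$ and $s_j=b$,
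$$\delta\min\{a,b\}\le C+\pi_i+\pi_j,\qquad \pi_i\le\psi(b),\qquad\pi_j\le\varphi(a).\tag{4}$$

Suppose that $\varphi(a)\le M<\infty$ for an unbounded set of values $a$. Given $b$, choose such an $a\ge b$. Then (4) gives $\psi(b)\ge\delta b-C-M$, so $\psi(b)$ tends to infinity. Now fix such an $a>(C+M)/\delta$, and choose $b\ge a$ with $\psi(b)>a$. Passenger $i$ is not served, and (4) gives $\delta a\le C+M$. This contradiction proves the claim.

Finally, fix $s_{-i}$ and take $s_i$ sufficiently large. By the claim, nobody other than $i$ is served under $\mathcal U_k$. By the welfare guarantee, $i$ is served under $\mathcal B$. Therefore
$$c_i(\mathcal B,s_{-i})\le R(\mathcal B,s)\le\gamma R(\mathcal U_k,s)\le\gamma\,c_i(\mathcal U_k,s_{-i}).\qquad∎$$

**Theorem 8.** *The smallest surplus welfare ratio of a deterministic, strategy-proof, driver-proof auction is exactly $k$. Every deterministic, strategy-proof, $\gamma$-driver-proof auction has ratio at least $(k-1)/\gamma$.*

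*Proof.* The second-price auction has ratio at most $k$. For the lower bounds, we may assume that the ratio $W$ is finite.

Let $\gamma=1$ and $\varepsilon>0$, and take a set $E$ of $k+1$ numbers in $[1,1+\varepsilon]$. For each $i$, at most $(k+1)^{k-1}$ profiles in $E^k$ satisfy $s_i=c_i(\mathcal U_k,s_{-i})$. Hence some profile in $E^k$ satisfies none of these $k$ equalities.

At that profile, Lemma 7 shows that a passenger served under $\mathcal U_k$ has
$$s_i>c_i(\mathcal U_k,s_{-i})\ge c_i(\mathcal U_1,s_{-i}),$$
and so is also served under $\mathcal U_1$. Thus at most one passenger is served, and $W\ge k/(1+\varepsilon)$. Letting $\varepsilon\to0$ gives $W\ge k$.

For general $\gamma$, give every passenger surplus $1$. Some passenger $i$ is served under $\mathcal U_k$, so $c_i(\mathcal U_k,s_{-i})\le1$. Let $\mathcal B$ consist of $\{i\}$ and all subsets of $I\setminus\{i\}$. Under $\mathcal B$, serving $i$ excludes everyone else, so the welfare guarantee gives $c_i(\mathcal B,s_{-i})\ge(k-1)/W$. By Lemma 7, $(k-1)/W\le\gamma$. ∎

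The proof that $W\ge k$ uses only the misreport $\mathcal U_1$.

### 4.2. Lower bound for randomized auctions

We draw surpluses on many different scales. An auction that does not know a passenger's scale can collect little from them. The driver, however, can make passengers of the same scale compete, and an auction with good welfare is then forced to collect much more.

**Theorem 9.** *If a possibly randomized auction is strategy-proof and $\gamma$-driver-proof, and has surplus welfare ratio at most $W$, then*
$$81\,\gamma\,W\ln(9W)\ge\log_2k .$$

*Proof.* Let $T=\lceil8W\rceil$ and $m=\lfloor\log_2(k/(2T))\rfloor$. We will show that
$$m\le8\gamma\,T\ln T.\tag{5}$$
This suffices, because $8\le T\le9W$ and
$$\log_2k\le m+2+\log_2T\le9\gamma\,T\ln T .$$
Inequality (5) is immediate for $m\le0$, so assume $m\ge1$.

*The surpluses.* Let $s_i=D_iX_i$, with all $2k$ variables independent.

- The scale $D_i$ equals $2^j$ with probability $2^{-j}$, for $j=1,\dots,m$, and equals $0$ with the remaining probability.
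- The variable $X_i$ has density $t^{-2}$ on $[1,T)$, and equals $T\ln T$ with the remaining probability $1/T$.

Thus $\mathbb E X_i=2\ln T$, and $\Pr[D_i\ge d]\le2/d$ for every $d>0$.

*The truthful report.* For every $p>0$,
$$p\Pr[s_i\ge p]=p\Pr[D_i\ge p/X_i]\le2\,\mathbb EX_i=4\ln T .$$
Given $s_{-i}$, passenger $i$ faces a random offer that is independent of $s_i$. Summing over the passengers, we get
$$\mathbb E\,R(\mathcal U_k,s)\le4k\ln T.\tag{6}$$

*The misreport.* Let $N_j$ be the number of passengers with scale $2^j$. Following the order of the indices, form $\lfloor N_j/T\rfloor$ disjoint groups of $T$ such passengers. Let $\mathcal B$ consist of the trips with at most one passenger from each group and no ungrouped passenger. This family is downward closed and depends only on $D=(D_1,\dots,D_k)$.

Let $Z=\sum_{j=1}^m2^j\lfloor N_j/T\rfloor$ be the sum of the scales of the groups. Since $\mathbb EN_j=k2^{-j}$ and $2^m\le k/(2T)$,
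$$\mathbb EZ\ge\sum_{j=1}^m\Big(\frac kT-2^j\Big)\ge\frac{mk}{2T}.\tag{7}$$
Given $D$, each group has a member with $X_i=T\ln T$ with probability $1-(1-1/T)^T\ge1/2$. Therefore
$$\mathbb E[\mathrm{OPT}(\mathcal B,s)\mid D]\ge\tfrac12\,Z\,T\ln T.\tag{8}$$

*Welfare forces payments.* Let $x_i$ and $\pi_i$ be the service probability and surcharge of $i$ at $(\mathcal B,s)$. We claim that every grouped passenger satisfies
$$\mathbb E[s_ix_i\mid D]\le2\ln T\cdot\mathbb E[\pi_i+D_ix_i\mid D].\tag{9}$$
Condition on $D$ and $s_{-i}$. This fixes $\mathcal B$, so it is enough to check (9) for a single offer, with surcharge $pD_i$. Both sides vanish if the offer is accepted with probability zero. Otherwise, there are three cases.

- If $p\le1$, the offer is accepted with probability $1$.
- If $1<p\le T$, it is accepted with probability $1/p$, and the expected surcharge is $D_i$.
- If $p>T$, it is accepted with probability $1/T$, and the expected surcharge exceeds $D_i$.

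In each case the right side of (9) is at least $2D_i\ln T=\mathbb E[s_i\mid D]$, which proves the claim.

At most one member of each group is served, so $\sum_iD_ix_i\le Z$. Summing (9), and using (8) with the welfare guarantee, we obtain
$$\frac{Z\,T\ln T}{2W}\le2\ln T\,\big(\mathbb E[R(\mathcal B,s)\mid D]+Z\big).$$
As $T\ge8W$, it follows that $\mathbb E[R(\mathcal B,s)\mid D]\ge Z$.

The inequality $R(\mathcal B,s)\le\gamma R(\mathcal U_k,s)$ holds for every realization of $D$ and $s$. Taking expectations and applying (6) and (7) gives $mk/(2T)\le4\gamma k\ln T$, which is (5). ∎

Theorems 6 and 9 match for all values of the parameters.

**Theorem 10.** *Let $k\ge2$, $\gamma\ge1$ and $\lambda=(\ln k)/\gamma$. Let $W^*$ be the infimum of the surplus welfare ratios of randomized, strategy-proof, $\gamma$-driver-proof auctions. Then*
$$\frac1{81}\cdot\frac{\lambda}{\ln(1+\lambda)}\ \le\ W^*\ \le\ 18\cdot\frac{\lambda}{\ln(1+\lambda)}.$$
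*The same bounds hold for universally strategy-proof auctions. In particular, $W^*=\Theta(\log k/\log\log k)$ for $\gamma=1$.*

*Proof.* The function $g(z)=z/\ln(1+z)$ is increasing and satisfies $g(9z)\le9g(z)$. Since $L\le9\ln k$, Theorem 6 gives $W^*\le2g(L/\gamma)\le18g(\lambda)$.

Conversely, take an auction with ratio $W$ and let $z=81W\ln(9W)$. Theorem 9 gives $\lambda\le z$. Since $1+z\ge9W$, we conclude that $g(\lambda)\le g(z)\le81W$. ∎

## 5. Multiple Drivers

Suppose that each driver $d$ reports a downward closed family $\mathcal A_d$ of trips whose costs are covered by the fixed reserve prices. As in [1, Section 6], let an alternative be a disjoint union of one trip from each driver. Let $k$ be a public bound on the total number of passengers in an alternative.

The alternatives form a downward closed family, and this family can only shrink when drivers hide trips. Theorem 6 therefore applies to it. Suppose that every driver is paid their own cost plus a fixed share of the total surplus profit. Then, under $\mathrm{SE}_1$, no driver and no coalition of drivers gains in expectation by hiding trips.

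## 6. Conclusion and future research

When the driver shares in the surplus profit and reports the family of trips, no deterministic auction that is strategy-proof for everyone can keep the $H_k$ guarantee of WMS. The best possible ratio is $k$, and serving one passenger attains it. Randomization lowers the ratio to $\Theta(\log k/\log\log k)$.

Our randomized lower bound lets the driver refuse particular passengers and pairs of passengers. We do not know whether a constant ratio is possible when the driver can misreport only a deadline or a capacity. It also remains open to find the leading constant in Theorem 10, and the exact randomized ratio for small values such as $k=3$.
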